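\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem*{theorem-non}{Theorem}
\newcommand{\veps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Count}{\mathsf{Count}}

\title{Iterated $D^2$-Sampling and a Simple \\ (Quantum) Approximation Scheme for $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means problem asks for $k$ centers that minimize the sum of squared distances from $N$ points in $\R^d$ to their nearest centers. Shah and Jaiswal showed that a quantum algorithm with QRAM access to the points finds a $(1+\veps)$-approximation in time $\tilde{O}(2^{\tilde{O}(k/\veps)}\, d\, \zeta^{O(1)})$, where $\zeta$ is the aspect ratio. We give a short, self-contained proof of this theorem. Its main step says that, starting from {\em any} $k$ centers, averages of $D^2$-samples and current centers have cost at most $\OPT$ plus $\veps$ times the current cost, with probability $(k/\veps)^{-O(k/\veps)}$. Repeating this step gives the theorem. The proof needs no initial constant approximation, no case analysis of the optimal clusters and no quantum subroutine, and its only outside tools are the Markov and Chernoff inequalities. The algorithm is classical, samples the data uniformly, and runs in time $\tilde{O}((k/\veps)^{O(k/\veps)}\, d\, \zeta^2)$.
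\end{abstract}

\section{Introduction}
An instance of the $k$-means problem is a set $V = \{v_1, \dots, v_N\} \subset \R^d$ together with an integer $k \geq 1$. A solution is a list $C = (c_1, \dots, c_k)$ of centers in $\R^d$, repetitions allowed, and its cost is
\[
\Phi(C) \equiv \sum_{v \in V} D^2(v, C), \qquad \textrm{where } D(v, C) \equiv \min_{j \in [k]} \|v - c_j\|.
\]
We write $\OPT$ for the least cost and assume $N > k$, since otherwise $V$ itself is a solution of cost zero. Choosing $v \in V$ with probability $D^2(v, C)/\Phi(C)$ is called {\em $D^2$-sampling}. It underlies $k$-means++~\cite{av07} and several $(1+\veps)$-approximation algorithms with running time $Nd \cdot 2^{\tilde{O}(k/\veps)}$~\cite{jky15,bjk18,bgjk20}.

Shah and Jaiswal~\cite[Theorem 4]{sj25}, following~\cite{j23}, gave a quantum approximation scheme whose running time is only polylogarithmic in $N$. In exchange, the time depends polynomially on the {\em aspect ratio} $\zeta$, the largest distance between two points of $V$ divided by the smallest. The purpose of this work is to give a simpler proof of their result, which is the last sentence of the following theorem.

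\begin{theorem}\label{thm:main}
Let $0 < \veps, \beta < 1/2$, and let $V$ be stored in the QRAM data structure. A classical randomized algorithm finds $k$ centers $C$ with $\Phi(C) \leq (1+\veps) \cdot \OPT$, with probability at least $1 - \beta$, in worst-case time
\[
(k/\veps)^{O(k/\veps)} \cdot d\, \zeta^2 \cdot \log^2(Nd) \log^3(\zeta/\beta).
\]
In particular, a quantum algorithm finds such centers with high probability in time $\tilde{O}\big(2^{\tilde{O}(k/\veps)}\, d\, \zeta^{O(1)}\big)$.\footnote{As in~\cite{sj25}, the outer $\tilde{O}$ hides logarithmic factors such as the QRAM access time, and the one in the exponent hides logarithmic factors in $k$ and $1/\veps$.}
\end{theorem}

\noindent{\bf Access to the data}: The QRAM data structure~\cite{kp17} stores the entries of the $N \times d$ data matrix. We use only the fact that an entry can be read in time $O(\log^2(Nd))$. The algorithm of~\cite{sj25} also reads entries, when it computes centroids of its samples classically. Arithmetic operations and random choices have unit cost.

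\medskip
\noindent{\bf The aspect ratio $\zeta$}: As in~\cite{sj25}, the number $\zeta$ (or an upper bound on it) is part of the input, and the data is scaled so that $1 \leq \|v_i - v_j\| \leq \zeta$ for all $i \neq j$.\footnote{The scale need not be known. Multiplying each row by $\zeta/\|v_1 - v_2\|$ as it is read puts all distances in $[1, \zeta^2]$, which only replaces $\zeta$ by $\zeta^2$ in the running time.}

\subsection{Comparison with Previous Work}
The proof in~\cite{sj25} implements the scheme of Bhattacharya, Goyal, Jaiswal and Kumar~\cite{bgjk20} with quantum distance estimation~\cite{kllp19}, and then redoes the analysis of that scheme in the presence of estimation errors. Table~\ref{tab:compare} shows what becomes of each part.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}p{3cm}p{6cm}p{5cm}@{}}
\toprule
{\bf Task} & {\bf Shah and Jaiswal~\cite{sj25}} & {\bf This work} \\
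\midrule
Initial centers & Pseudo-approximation of~\cite{adk09}, shown to tolerate errors & $k$ copies of $v_1$ \\
Sampling and costs & Swap test, amplitude estimation, median estimation & A uniform point and a biased coin \\
Optimal clusters & Two cases, each with its own chain of lemmas & One rounding rule and the triangle inequality \\
Non-uniform samples & Two-stage subsampling, enumeration of subsets & One pointwise inequality between distributions \\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\noindent{\bf Borrowed ideas.} Estimating a centroid by the average of $O(1/\veps)$ uniform samples is due to Inaba, Katoh and Imai~\cite{iki94}. Comparing $D^2$-samples with uniform samples from an optimal cluster is due to Jaiswal, Kumar and Sen~\cite{jks14}. Mixing current centers into the sample, and moving nearby points onto those centers in the analysis, comes from~\cite{bjk18,bgjk20}, which are the closest works to ours. The use of the minimum distance to bound the cost from below, and hence the time for rejection sampling from above, appears in~\cite{sj25}.

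\medskip
\noindent{\bf Source of the simplification.} The analysis in~\cite{bgjk20,sj25} aims for a near-optimal center for each optimal cluster in a single round. It must therefore start from a good solution, and it must compare the variance of each cluster before and after the points are moved. We ask only for total cost $\OPT + \veps\, \Phi(C)$. This weaker goal can be met from every $C$, and the movement of the points is charged directly to $\Phi(C)$. Iteration then removes the error. The same recurrence drives adaptive sampling for low-rank approximation~\cite{drvw06}.

\medskip
\noindent{\bf Other routes.} The shortest earlier analysis of a $2^{\tilde{O}(k/\veps)}$ scheme that we know is that of Jaiswal, Kumar and Yadav~\cite{jky15}. It adds one center at a time, and maintains an invariant on the clusters already served by means of five lemmas, including a coupling argument. Its running time is linear in $N$ and independent of $\zeta$, so deriving Theorem~\ref{thm:main} from it would also require something like Lemma~\ref{lem:trial}. Here Lemma~\ref{lem:step} and a geometric series take the place of that analysis. One could also run a classical scheme on a uniform sample, in the manner of~\cite{mop01,cs07}. That route needs a uniform convergence bound in addition to the whole analysis of the classical scheme.

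\subsection{Related Work}
Approximation schemes for $k$-means with running time linear in $Nd$ go back to Kumar, Sabharwal and Sen~\cite{kss10}. Rejection sampling has been used to speed up $k$-means++ in~\cite{clnss20,sj25,saj26}. Chen et al.~\cite{chen25} use uniform sampling in classical and quantum versions of Lloyd's iteration, which carries no approximation guarantee. Shah and Jaiswal remark that their scheme has a classical counterpart in the sample-query model. Theorem~\ref{thm:main} needs only the query part of that model, so it also applies to a plain array with no preprocessing.

\section{$D^2$-Sampling from Uniform Samples}\label{sec:sampling}
All our centers will lie in the convex hull of $V$, so that $D(v, C) \leq \zeta$ for every $v \in V$. A {\em trial} for $C$ reads a uniformly random $v \in V$ and {\em accepts} it with probability $D^2(v, C)/\zeta^2$. An accepted point is a $D^2$-sample, and the acceptance probability $\Phi(C)/(N\zeta^2)$ is proportional to the cost. This gives both of the procedures we need. Each call uses fresh randomness, and the integer $m$ is fixed in Algorithm~\ref{algo:main}.
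\begin{itemize}
\item $\Count(C)$: Run $m$ trials and return the number of acceptances.
\item $\Draw(C)$: Toss a fair coin. On heads, return $c_j$ for a uniformly random $j \in [k]$. On tails, run $m$ trials and return the first accepted point, or $c_1$ if there is none.
\end{itemize}
Since the data points are well separated, no $k$ centers can make the acceptance probability very small. So $m$ need not grow with $N$. Appendix~\ref{app:trial} has the calculation.

\section{An Approximation Scheme}\label{sec:scheme}
Each round of Algorithm~\ref{algo:main} builds random candidates from the current centers and moves to the candidate that appears cheapest.

\begin{algorithm}[h]
\caption{Iterated $D^2$-sampling}
\label{algo:main}
\begin{algorithmic}[1]
\STATE {\bf Input}: $V, k, \veps, \beta, \zeta$
\STATE {\bf Constants}: $\tau = \lceil 36/\veps \rceil$; \ $T = 1 + \lceil \log_2(8k\zeta^2) \rceil$; \\
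\qquad $L = \lceil 2 (4k\tau)^{k\tau} \ln(2T/\beta) \rceil$; \ $m = \lceil 24 k \tau^2 \zeta^2 \ln(4TL/\beta) \rceil$
\STATE $C \gets (v_1, \dots, v_1)$
\FOR{$s = 1$ to $T$}
  \STATE Build $L$ independent candidates $C' = (c'_1, \dots, c'_k)$, where each $c'_i$ is the average of $\tau$ fresh calls to $\Draw(C)$
  \STATE $C \gets$ a candidate $C'$ with the least $\Count(C')$
\ENDFOR
\RETURN $C$
\end{algorithmic}
\end{algorithm}

\noindent{\bf (Averaging)} We would like $c'_i$ to be an average of uniform samples from the $i^{th}$ optimal cluster. A point of that cluster that is far from $C$ has a fair chance of being drawn. A point that is close to $C$ can be replaced, at little loss, by its nearest center, which also has a fair chance of being drawn. So one of the $L$ candidates is likely to cost at most $\OPT + O(\veps)\, \Phi(C)$.

\medskip
\noindent{\bf (Iteration)} Selection by $\Count$ preserves this bound up to the constant. The initial cost is at most $8k\zeta^2 \cdot \OPT$, so logarithmically many rounds suffice. Appendix~\ref{app:scheme} gives the full proof.

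\section{Conclusion and Future Work}
The approximation scheme of~\cite{sj25} follows from one improvement step that is valid for arbitrary centers. The polylogarithmic dependence on $N$ comes from the bounded aspect ratio and needs no quantum effect. The improvement step uses only lower bounds on the sampling probabilities, so other approximate $D^2$-samplers, classical or quantum, can be substituted for ours. It would be interesting to determine the best possible dependence on $\zeta$ in each model.

\begin{thebibliography}{CLNSS20}
\small
\bibitem[ADK09]{adk09} A.~Aggarwal, A.~Deshpande, and R.~Kannan. Adaptive sampling for $k$-means clustering. In {\em APPROX-RANDOM}, 2009.
\bibitem[AV07]{av07} D.~Arthur and S.~Vassilvitskii. $k$-means++: The advantages of careful seeding. In {\em SODA}, 2007.
\bibitem[BGJK20]{bgjk20} A.~Bhattacharya, D.~Goyal, R.~Jaiswal, and A.~Kumar. On sampling based algorithms for $k$-means. In {\em FSTTCS}, 2020. See also arXiv:1909.07511.
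\bibitem[BJK18]{bjk18} A.~Bhattacharya, R.~Jaiswal, and A.~Kumar. Faster algorithms for the constrained $k$-means problem. {\em Theory of Computing Systems}, 62, 2018. arXiv:1504.02564.
\bibitem[CLNSS20]{clnss20} V.~Cohen-Addad, S.~Lattanzi, A.~Norouzi-Fard, C.~Sohler, and O.~Svensson. Fast and accurate $k$-means++ via rejection sampling. In {\em NeurIPS}, 2020.
\bibitem[CRS+25]{chen25} T.~Chen, A.~Ray, A.~Seshadri, D.~Herman, B.~Bach, P.~Deshpande, A.~Som, N.~Kumar, and M.~Pistoia. Provably faster randomized and quantum algorithms for $k$-means clustering via uniform sampling. arXiv:2504.20982, 2025.
\bibitem[CS07]{cs07} A.~Czumaj and C.~Sohler. Sublinear-time approximation algorithms for clustering via random sampling. {\em Random Structures \& Algorithms}, 30, 2007.
\bibitem[DRVW06]{drvw06} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. {\em Theory of Computing}, 2, 2006.
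\bibitem[IKI94]{iki94} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In {\em SoCG}, 1994.
\bibitem[Jai23]{j23} R.~Jaiswal. A quantum approximation scheme for $k$-means. arXiv:2308.08167, 2023.
\bibitem[JKS14]{jks14} R.~Jaiswal, A.~Kumar, and S.~Sen. A simple $D^2$-sampling based PTAS for $k$-means and other clustering problems. {\em Algorithmica}, 70, 2014. arXiv:1201.4206.
\bibitem[JKY15]{jky15} R.~Jaiswal, M.~Kumar, and P.~Yadav. Improved analysis of $D^2$-sampling based PTAS for $k$-means and other clustering problems. {\em Information Processing Letters}, 115, 2015. arXiv:1401.3685.
\bibitem[KLLP19]{kllp19} I.~Kerenidis, J.~Landman, A.~Luongo, and A.~Prakash. q-means: A quantum algorithm for unsupervised machine learning. In {\em NeurIPS}, 2019.
\bibitem[KP17]{kp17} I.~Kerenidis and A.~Prakash. Quantum recommendation systems. In {\em ITCS}, 2017.
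\bibitem[KSS10]{kss10} A.~Kumar, Y.~Sabharwal, and S.~Sen. Linear-time approximation schemes for clustering problems in any dimensions. {\em Journal of the ACM}, 57(2), 2010.
\bibitem[MOP01]{mop01} N.~Mishra, D.~Oblinger, and L.~Pitt. Sublinear time approximate clustering. In {\em SODA}, 2001.
\bibitem[MU05]{mu05} M.~Mitzenmacher and E.~Upfal. {\em Probability and Computing}. Cambridge University Press, 2005.
\bibitem[SAJ26]{saj26} P.~Shah, S.~Agrawal, and R.~Jaiswal. Fast $k$-means seeding under the manifold hypothesis. arXiv:2602.01104, 2026.
\bibitem[SJ25]{sj25} P.~C.~Shah and R.~Jaiswal. Quantum (inspired) $D^2$-sampling with applications. In {\em ICLR}, 2025. arXiv:2405.13351.
\end{thebibliography}

\appendix

\section{Sampling and Cost Estimation}\label{app:trial}
We use the Chernoff bound in the following form.

\begin{fact}[Corollary 4.6 in~\cite{mu05}]\label{fact:chernoff}
If $Z$ is a sum of independent $0/1$ random variables and $0 < \delta < 1$, then $\pr[\,|Z - \E Z| \geq \delta\, \E Z\,] \leq 2 e^{-\delta^2 \E Z/3}$.
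\end{fact}

\begin{lemma}\label{lem:trial}
Let $C$ consist of $k$ centers in the convex hull of $V$, and let $m \geq 8k\zeta^2$ and $\tau \geq 2$.
\begin{enumerate}
\item[(i)] $N/(8k) \leq \OPT \leq \Phi(C) \leq N\zeta^2$.
\item[(ii)] The output distribution $Q$ of $\Draw(C)$ satisfies
\begin{equation}\label{eqn:Q}
Q(c) \geq \frac{1}{2k} \ \textrm{ for all } c \in C, \qquad Q(v) \geq \frac{D^2(v, C)}{4\,\Phi(C)} \ \textrm{ for all } v \in V.
\end{equation}
\item[(iii)] $\Count(C) \in (1 \pm \frac{1}{\tau}) \cdot \frac{m\, \Phi(C)}{N\zeta^2}$, except with probability at most $2e^{-m/(24k\tau^2\zeta^2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An open ball of radius $1/2$ contains at most one data point. So, for any $k$ centers, at least $N - k \geq N/(k+1) \geq N/(2k)$ points each pay at least $1/4$. Together with $D(v, C) \leq \zeta$, this gives (i).

A trial therefore accepts with probability $p = \Phi(C)/(N\zeta^2) \geq 1/(8k\zeta^2)$, and Fact~\ref{fact:chernoff} gives (iii). At least one of $m$ trials accepts with probability at least $1 - e^{-mp} \geq 1/2$. Given this, the first accepted point is $v$ with probability $D^2(v, C)/\Phi(C)$. Taking the fair coin into account gives (ii).
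\end{proof}

\section{The Approximation Scheme (proof of Theorem~\ref{thm:main})}\label{app:scheme}

\subsection{One candidate}

\begin{lemma}\label{lem:step}
Let $C$ be any $k$ centers, let $Q$ be any distribution satisfying (\ref{eqn:Q}), and let $\tau$ be a positive integer. Draw points $y_{i,t}$, for $i \in [k]$ and $t \in [\tau]$, independently from $Q$, and set $c'_i = \frac{1}{\tau} \sum_t y_{i,t}$. Then, with probability at least $\frac{1}{2} (4k\tau)^{-k\tau}$, the centers $C' = (c'_1, \dots, c'_k)$ satisfy
\begin{equation}\label{eqn:good}
\Phi(C') \leq \OPT + \frac{8}{\tau}\, \Phi(C).
\end{equation}
\end{lemma}

\begin{proof}
Let $X_1, \dots, X_k$ be an optimal partition of $V$ into nonempty clusters, with sizes $n_i$, centroids $\mu_i$ and costs $\Delta_i = \sum_{x \in X_i} \|x - \mu_i\|^2$. Then $\sum_i \Delta_i = \OPT$, and expanding the square shows that $\sum_{x \in X_i} \|x - c\|^2 = \Delta_i + n_i \|c - \mu_i\|^2$ for every $c$. Round each $x \in X_i$ to
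\[
\hat{x} = \begin{cases} \textrm{a center of $C$ nearest to $x$} & \textrm{if } D(x, C) \leq r_i, \\ x & \textrm{otherwise,} \end{cases}
\qquad \textrm{where } r_i^2 = \frac{\Phi(C)}{k \tau n_i}.
\]
Let $P_i$ be the distribution of $\hat{x}$ for a uniformly random $x \in X_i$.

Consider first an ideal experiment in which $y_{i,t}$ is drawn from $P_i$ instead of $Q$. That is, $y_{i,t} = \hat{x}_{i,t}$ for independent uniform points $x_{i,t} \in X_i$. Let $a_i = \frac{1}{\tau} \sum_t x_{i,t}$. Rounding moves each of these points by at most $r_i$, so $\|c'_i - a_i\| \leq r_i$. The vectors $x_{i,t} - \mu_i$ are independent with mean zero, so $\E \|a_i - \mu_i\|^2 = \Delta_i/(\tau n_i)$. Serving $X_i$ by $c'_i$, we get
\[
\E[\Phi(C') - \OPT] \leq \sum_i n_i\, \E \|c'_i - \mu_i\|^2 \leq \sum_i 2 n_i \left( r_i^2 + \frac{\Delta_i}{\tau n_i} \right) = \frac{2\,\Phi(C) + 2\,\OPT}{\tau} \leq \frac{4}{\tau}\, \Phi(C).
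\]
Since $\Phi(C') - \OPT \geq 0$, Markov's inequality gives (\ref{eqn:good}) with probability at least $1/2$ in the ideal experiment.

To pass to the real experiment, we check that $Q(y) \geq P_i(y)/(4k\tau)$ for every $y$ in the support of $P_i$. If $y \in C$, this holds because $Q(y) \geq 1/(2k)$. Otherwise $y$ is a point of $X_i$ with $D(y, C) > r_i$, so $P_i(y) = 1/n_i$ and $Q(y) \geq r_i^2/(4\,\Phi(C)) = 1/(4k\tau n_i)$. By independence, every outcome $(y_{i,t})_{i,t}$ is at least $(4k\tau)^{-k\tau}$ times as likely in the real experiment as in the ideal one. Summing over the outcomes that satisfy (\ref{eqn:good}) proves the lemma.
\end{proof}

\subsection{Iterating}

\begin{theorem-non}[Restatement of Theorem~\ref{thm:main}]
With probability at least $1 - \beta$, Algorithm~\ref{algo:main} returns $k$ centers of cost at most $(1+\veps) \cdot \OPT$. It runs in time $(k/\veps)^{O(k/\veps)}\, d\, \zeta^2 \log^2(Nd) \log^3(\zeta/\beta)$, on a classical or a quantum computer.
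\end{theorem-non}

\begin{proof}
Averaging keeps all centers in the convex hull of $V$, so Lemma~\ref{lem:trial} applies throughout. Condition on the centers $C$ at the start of a round. By Lemma~\ref{lem:step}, the probability that no candidate satisfies (\ref{eqn:good}) is at most $\exp(-\frac{L}{2} (4k\tau)^{-k\tau}) \leq \beta/(2T)$. Given the candidates, the probability that some count falls outside the range in Lemma~\ref{lem:trial}(iii) is at most $2L e^{-m/(24k\tau^2\zeta^2)} \leq \beta/(2T)$. So, with probability at least $1 - \beta$, neither failure occurs in any round.

Assume this, and let $\Phi_s$ be the cost after $s$ rounds. Using $\frac{1 + 1/\tau}{1 - 1/\tau} \leq 1 + \frac{3}{\tau}$, $\OPT \leq \Phi_{s-1}$ and $\tau \geq 36/\veps$, we have
\[
\Phi_s \leq \left(1 + \frac{3}{\tau}\right) \left(\OPT + \frac{8}{\tau}\, \Phi_{s-1}\right) \leq \OPT + \frac{12}{\tau}\, \Phi_{s-1} \leq \OPT + \frac{\veps}{3}\, \Phi_{s-1}.
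\]
Lemma~\ref{lem:trial}(i) gives $\Phi_0 \leq 8k\zeta^2 \cdot \OPT \leq 2^{T-1} \cdot \OPT$. Hence
\[
\Phi_T \leq \frac{\OPT}{1 - \veps/3} + \left(\frac{\veps}{3}\right)^T \Phi_0 \leq \left(1 + \frac{\veps}{2} + \frac{\veps}{3}\right) \OPT \leq (1 + \veps) \cdot \OPT.
\]

The algorithm makes $TL(k\tau + 1)$ calls to $\Draw$ and $\Count$. Each call runs at most $m$ trials, and each trial reads $d$ entries and performs $O(kd)$ arithmetic operations. Since $TL(k\tau + 1)\, m \leq (k/\veps)^{O(k/\veps)}\, \zeta^2 \log^3(\zeta/\beta)$, the time bound follows. A quantum computer with the QRAM data structure can run the algorithm unchanged. Taking $\beta = 1/(100N)$, say, gives success with high probability in time $\tilde{O}\big(2^{\tilde{O}(k/\veps)}\, d\, \zeta^{O(1)}\big)$.
\end{proof}

\end{document}
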